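# SHEETS, ROOTS, AND CONSTANTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $D$ be a finite set of *colours*, and let $\Gamma$ be a finite set of relations of positive arity on $D$. A *$\Gamma$-graph* is a graph, with loops and parallel edges allowed, in which each vertex carries a relation from $\Gamma$. The edge-ends at a vertex, called its *ports*, are the coordinates of its relation. A *factor* is a colouring of the edges which satisfies the relation at every vertex. $\mathrm{EDGE}(\Gamma)$ is the problem of deciding whether a $\Gamma$-graph has a factor. Perfect matchings are the factors for the relations "exactly one 1" on $\{0,1\}$.

A *constant* is a unary relation with one member. We say that $\Gamma$ *has constants* if it contains all of them. The colour of any edge can then be prescribed, by cutting the edge and putting a constant on each loose end.

We determine which problems occur as $\mathrm{EDGE}(\Gamma)$ when $\Gamma$ has constants. As in Edmonds (**7**), a *good* algorithm is one which runs in polynomial time. Two problems are *equivalent* if each has a good algorithm which may call on the other.

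A *system* over a finite set $U$ consists of variables $1,\dots,h$ and a relation $R_{ij}\subseteq U^2$ for each pair $i<j$. A *solution* gives the variables values which satisfy all these relations. A *family* is a polynomial-time map $\Phi$ from binary strings to systems over one fixed $U$. Its *completion problem*, $\mathrm{COMP}(\Phi)$, is to decide, given a string $s$ and values for some variables of $\Phi(s)$, whether these values extend to a solution.

**THEOREM.** *A problem is equivalent to $\mathrm{EDGE}(\Gamma)$, for some finite $D$ and some $\Gamma$ with constants, if and only if it is equivalent to the completion problem of some family. The set $\Gamma$ can be computed from a program for the family.*

This has the following consequences, in each of which $\Gamma$ has constants.

(a) If $\mathrm P\ne\mathrm{NP}$, some $\mathrm{EDGE}(\Gamma)$ has no good algorithm and is not NP-complete.

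(b) Some $\mathrm{EDGE}(\Gamma)$ lies in $\mathrm{NP}\cap\mathrm{coNP}$ and is equivalent to factoring integers.

(c) If $\mathrm P\ne\mathrm{NP}$, no algorithm decides from $\Gamma$ whether $\mathrm{EDGE}(\Gamma)$ has a good algorithm.

(d) For each integer $j\ge2$, some $\mathrm{EDGE}(\Gamma)$ can be solved on $N$ vertices in time $2^{O(\log^jN)}$ and, under the exponential time hypothesis, not in time $2^{o(\log^jN)}$.

The question comes from Section 2 of (**7**). Edmonds asks there which classes of problems have algorithms of a given order of difficulty, and he suggests that matching may owe its good algorithm to "the twoness of edges."

Later classifications have found just two kinds of problem, easy and hard. When a variable may occur in any number of constraints, every finite set of relations gives a problem which is in P or is NP-complete. Schaefer (**14**) proved this for two colours, and Bulatov (**4**) and Zhuk (**15**) proved it in general. Cornuéjols (**5**) drew the corresponding line for degree conditions. For two colours with constants, Dalmau and Ford (**6**) showed that three occurrences are as hard as any number. Feder (**8**) showed the same for two occurrences, unless all the relations are delta-matroids. Kazda, Kolmogorov, and Rolínek (**11**) extended blossom shrinking to even delta-matroids, and they expected larger domains to be very hard to classify. Liu, Meng, and Wang (**13**) have proved a dichotomy for the weighted counting of factors with two colours.

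By (a) and (c), unless $\mathrm P=\mathrm{NP}$, Feder's programme cannot lead to a dichotomy or to a decidable criterion for all finite colour sets. Our colour sets are large and depend on the family. We prove nothing about any particular small number of colours.

Section 2 is an informal digression on constants. Section 3 puts families into a normal form. Section 4 describes the geometry of the construction, and Section 5 defines the relations. Section 6 proves the theorem and its consequences. Section 7 extends them to every fixed bound $k\ge3$ on the number of occurrences.

## 2. Digression

The hypothesis of constants deserves a few words. Arguments about factors usually settle part of the graph and then work on the rest, as the matching algorithm does when it sets a Hungarian tree aside. Constants keep what remains inside the same class of problems. They also allow a factor to be found by deciding existence repeatedly.

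Constants also obstruct the usual way of placing an arbitrary problem in a class. That way is to lay out a computation, and to let any malformed input escape by exhibiting a fault. Feder and Vardi (**9**) embed NP in logics slightly richer than constraint satisfaction; see also (**3**). The device of exhibiting faults is familiar from locally checkable labellings (**2**), and we borrow it.

With constants, however, one can cut a small gate out of the layout and fix its surroundings so that no fault is visible. Copies of the gate can then be wired into any circuit, and the problem becomes NP-complete.

We prevent this by spreading each variable over a large part of the graph, called a sheet. Fixing any edge of a sheet fixes its variable. A variable which is still free therefore has an untouched sheet, on which any fault can be exhibited. A sheet without faults crosses the sheets of all the other variables and carries all the constraints among them. So one cannot keep a free variable without keeping the whole system to which it belongs.

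A faulty sheet is allowed a wild value $\star$. This could be abused to delete one variable from an otherwise correct system, so wildness must spread to the sheets which are crossed. Yet a correct system must not be able to turn wild by circular justification. Four further wild values, arranged in a cycle, meet both requirements.

## 3. Systems and words

**3.0.** *If $\Gamma$ has constants, then $\mathrm{EDGE}(\Gamma)$ is equivalent to the completion problem of a family.*

To a $\Gamma$-graph associate a system with a variable for each edge and each vertex. The set $U$ consists of the colours and of the tuples in the relations of $\Gamma$. For a vertex and an incident edge, require that the value of the vertex be a tuple of its relation which agrees with the value of the edge. Leave all other pairs unrestricted. The solutions correspond to the factors.

Prescribing legitimate values for some variables amounts to prescribing colours for some edges, which constants can do. This proves the "only if" part of the theorem. Here and later, a string which does not encode a suitable object is sent to the *trivial* system, with one variable and no constraints.

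**3.1.** Let $\Sigma$ be a finite alphabet with two distinguished letters $\mathbf0$ and $\mathbf1$. A *word* of length $n\ge2$ is a map $w:\mathbb Z_n\to\Sigma$ which takes the value $\mathbf0$ exactly at $0$ and the value $\mathbf1$ exactly at $1$.

A *rule* $\rho$ assigns to each triple of letters a binary relation on a finite set $Q$. A *solution* of $w$ is a map $y:\mathbb Z_n\to Q$ such that
$$(y_b,y_c)\in\rho\big(w(b),w(c),w(c-b)\big)\qquad\text{for all }b,c\in\mathbb Z_n .$$
$\mathrm{WORD}(\rho)$ is the problem of deciding, given $w$ and some of the values $y_b$, whether they extend to a solution.

**3.2.** *From a program for a family $\Phi$ one can compute a rule $\rho$ such that $\mathrm{WORD}(\rho)$ is equivalent to $\mathrm{COMP}(\Phi)$.*

The proof, in (3.3) and (3.4), combines a Sidon set with the standard tableau of a Turing machine.

**3.3.** Suppose $\Phi(s)$ has $h\geq1$ variables, and put $g_i=hi^2+i$. The differences $g_j-g_i$, for $i<j$, are distinct: the residue modulo $h$ gives $j-i$, and the quotient then gives $j+i$. All these differences, and all the $g_i$, are at least $2$.

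A *text letter* has three entries. These are a bit or a padding symbol, a mark or its absence, and a relation on $U$. A string of text letters, occupying positions $2,3,\dots$, *encodes* $s$ if:

- its first entries spell $s$, followed by padding;
- its marks are exactly at $g_1,\dots,g_h$;
- its relation at $g_j-g_i$ is $R_{ij}$, for all $i<j$.

Take a deterministic one-tape machine $M$ which starts on the letter $\mathbf1$ in cell $1$, followed by a text and then by blanks $\square$. It never moves left of cell $1$, it runs for at least two steps, and in polynomial time it accepts exactly the texts which encode some $s$.

Let $\Sigma$ consist of the text letters and $\mathbf0,\mathbf1,\square,\#,\circ$. A word is *well formed* if it reads
$$\mathbf0\ \mathbf1\ (\text{a non-empty text})\ \square\cdots\square\ \#\ \circ\cdots\circ .$$
Let $m$ be the position of $\#$. We define a sequence $z_0,\dots,z_{n-1}$. Its first term is a special *wall* symbol, and $z_1,\dots,z_{m-1}$ is the initial configuration of $M$. Thus $z_b$ is determined by the letter $w(b)$ when $b<m$. For $c\ge m$ put
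$$z_c=\delta(z_{c-m-1},z_{c-m},z_{c-m+1}).$$
Here $\delta$ is the usual function which gives the next content of a cell, including the head and its state. A wall stays a wall whatever its neighbours are, and a head which moves onto a wall is lost.

The successive blocks of $m$ terms are the successive configurations of $M$, for as long as it stays between the walls. Call $w$ *accepted* if it is well formed and some $z_b$ contains the accepting state. Its text then encodes some $s$, and $n>2m$. Conversely, from $s$ we can construct in polynomial time an accepted word whose text encodes $s$.

**3.4.** An element of $Q$ has three components. The first is a window, intended to be $(z_{b-1},z_b,z_{b+1})$. The second is a state of a deterministic finite automaton which reads the pairs $(w(b),z_b)$ and checks that $w$ is well formed and that the accepting state occurs. The third is an element of $U$. The rule imposes the following conditions on $(y_b,y_c)$.

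1. If $w(c-b)=\mathbf0$ and $w(b)\notin\{\#,\circ\}$, the middle of the window is the initial content determined by $w(b)$.
2. If $w(c-b)=\mathbf1$, the windows overlap correctly and the automaton moves correctly from $b$ to $c$. When $w(c)=\mathbf0$, this means that it accepts at $b$ and starts afresh at $c$.
3. If $w(c-b)=\#$ and $w(c)\in\{\#,\circ\}$, the middle of the window at $c$ is $\delta$ of the window at $b$.
4. If $w(b)$ and $w(c)$ are marked and $w(c-b)$ is a text letter, the third components satisfy the relation of that letter.

A word which is not accepted has no solution. For an accepted word, conditions 1–3 determine the first two components of every $y_b$, and these can be computed in polynomial time.

Since $n>2m$, the position $g_i-g_j$ modulo $n$ lies outside the text when $i<j$. So condition 4 says exactly that the third components at $g_1,\dots,g_h$ solve $\Phi(s)$. The other third components are free. Prescribed values therefore translate in both directions, and (3.2) is proved.

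For the rest of the construction we fix $\Sigma$, $Q$, and $\rho$.

## 4. Sheets and roots

**4.0.** The letters $p,q,r$ will denote the three elements of $\mathbb Z_3$, in any order. A *label* consists of letters $\ell_p,d_{pq},e_{pq}\in\Sigma$ and bits $\beta_p$, subject to two conditions.

(L1) If $\ell_p=\mathbf0$, then $d_{pq}=\ell_q$.

(L2) If $d_{pq}=\mathbf0$, then $d_{qp}=\mathbf0$, $\ell_p=\ell_q$, $d_{pr}=d_{qr}$, and $d_{rp}=d_{rq}$.

The set $\Gamma$ will consist of the constants and of one relation for each label. Each such relation has six ports, $p^+$ and $p^-$ for $p\in\mathbb Z_3$. The present section uses only the labels.

Let $G$ be a $\Gamma$-graph. An edge joining two constants can be checked and discarded, so we assume that there is none. An edge with one end at a constant is *fixed*.

**4.1.** An edge is *proper* if it joins a port $p^+$ to a port $p^-$ and the two labels, the second written with primes, satisfy the following for both choices of $q$.

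(E1) $\ell'_q=\ell_q$ and $d'_{qr}=d_{qr}$.

(E2) $d'_{qp}=e_{qp}$ and $e'_{pq}=d_{pq}$.

(E3) $\ell'_p=\mathbf1$ if and only if $\ell_p=\mathbf0$.

(E4) $\beta'_p\equiv\beta_p+[\ell'_p=\mathbf0]+[d'_{p,p+1}=\mathbf0]\pmod2$.

Square brackets denote truth values. We call such an edge a *$p$-edge*. An edge which is neither fixed nor proper is *improper*.

**4.2.** The *torus* $G_w$ of a word $w$ has vertex set $\mathbb Z_n^3$. Port $p^+$ of $x$ is joined to port $p^-$ of $x+\varepsilon_p$, where $\varepsilon_p$ is a unit vector. The label of $x$ is
$$\ell_p=w(x_p),\quad d_{pq}=w(x_q-x_p),\quad e_{pq}=w(x_q-x_p+1),\quad \beta_p=[x_p<x_{p+1}],$$
residues being compared as integers from $0$ to $n-1$. Substitution shows that these are labels and that every edge is proper.

**4.3.** Each labelled vertex $v$ of $G$ has three *flags* $(v,p)$, and $p$ is the *position* of the flag. Each edge has two *strands*. At a port $p^+$ or $p^-$, the first strand is attached to the flag of position $p+1$ and the second to the flag of position $p+2$. Thus the strands of a $p$-edge join corresponding flags at the two positions other than $p$.

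Flags $(v,p)$ and $(v,q)$ are *tied* if $d_{pq}=\mathbf0$ at $v$. By (L2), this divides the flags of $v$ into classes, called *nodes*. A node with three flags is a *root*. A *sheet* is a connected component of the graph formed by the nodes and the strands. A strand of a fixed edge hangs from a single node, and a sheet with such a strand is called *fixed*.

**4.4.** Suppose all the strands of a sheet lie on proper edges. Following $p$-edges forward then defines a permutation $S_p$ of its flags of position $r$. Such a sheet is *sound* if it has exactly one root and, for every $r$, the permutations $S_p$ and $S_q$ commute on its flags of position $r$. A sheet which is neither fixed nor sound is *broken*.

In $G_w$ there is one sheet for each $a\in\mathbb Z_n$. It consists of the flags $(x,p)$ with $x_p=a$, and it is sound. We show next that every sound sheet has this form.

**4.5.** *For a sound sheet $\sigma$ one can find in polynomial time a word $w$ of some length $n$, an index $a\in\mathbb Z_n$, and a vertex $v(x)$ for each $x\in\mathbb Z_n^3$ having a coordinate equal to $a$, such that:*

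(1) *the flags of $\sigma$ are the flags $(v(x),r)$ with $x_r=a$;*

(2) *if $x_r=a$, a $p$-edge leads from $v(x)$ to $v(x+\varepsilon_p)$;*

(3) *at $v(x)$ we have $\ell_p=w(x_p)$ and $d_{pq}=w(x_q-x_p)$ for all $p\ne q$.*

Call an orbit of $S_p$ and $S_q$, on the flags of position $r$, a *plane*. By (E1), the letters $\ell_p,d_{rp},d_{pr}$ are unchanged by $S_q$. Likewise $\ell_q,d_{rq},d_{qr}$ are unchanged by $S_p$, and $\ell_r$ is constant on the plane. By (E2), $d_{pq}$ and $d_{qp}$ are unchanged by $S_pS_q$.

First, every plane contains a flag of the root. Suppose a plane of position $r$ contains such a flag $f$, and suppose its flag $S_p^iS_q^jf$ is tied to a flag $g$ of position $p$. At $S_p^if$ we then have $d_{rp}=d_{rq}=\mathbf0$, so $S_p^if$ belongs to a root. A path of $q$-edges joins its vertex to the vertex of $g$. Hence the plane of $g$ also contains a flag of a root. The assertion follows because $\sigma$ is connected. Since the root is unique, there are exactly three planes, each containing one flag of the root.

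Let $f$ be the root flag of position $r$. If $S_p^if=S_q^jf$, then this flag has $d_{rp}=d_{rq}=\mathbf0$, so it is $f$. The plane is therefore $\mathbb Z_{n_p}\times\mathbb Z_{n_q}$, where $n_p$ is the length of the circuit of $p$-edges through the root. Write $(i,j)$ for $S_p^iS_q^jf$. By the uniqueness of the root, $d_{rp}=\mathbf0$ exactly where $i=0$, and $d_{rq}=\mathbf0$ exactly where $j=0$.

At $(n_p,n_p)$ both $d_{rp}$ and $d_{pq}$ are $\mathbf0$, so this flag is $f$. Hence $n_q$ divides $n_p$. By symmetry the three lengths have a common value $n$. By (L2),
$$d_{pq}(i,j)=d_{pq}(0,j-i)=d_{rq}(0,j-i),$$
and this is $\mathbf0$ exactly when $i=j$. Applying (L2) at $(i,i)$ shows that the three circuits through the root spell the same sequence of letters $\ell(i)$.

On the circuit of $p$-edges, $d_{p,p+1}=\mathbf0$ exactly once. Summing (E4) around this circuit shows that $\ell(i_0)=\mathbf0$ for some $i_0$. By (L1), $\ell(j)=d_{pq}(i_0,j)$, so $i_0$ is unique. By (E3), $w(b)=\ell(i_0+b)$ is a word.

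Put $a=-i_0$. Let $v(x)$ be the vertex of $(i,j)$ when $x_r=a$, $x_p=a+i$, and $x_q=a+j$. The definitions coming from two planes agree along their common circuit. Statements (1) and (2) now hold.

In (3), the values of $\ell_p$ and $\ell_q$ are immediate, and $\ell_r=w(a)$ by inspection at the root. Also
$$d_{pq}(i,j)=d_{pq}(i_0,i_0+j-i)=w(j-i),$$
and symmetrically for $d_{qp}$. Finally, (L2) at $(i,0)$ gives $d_{rp}(i,j)=d_{qp}(i,0)=w(i)$ and $d_{pr}(i,j)=d_{pq}(i,0)=w(-i)$. The letters $d_{rq}$ and $d_{qr}$ are treated in the same way. This completes the proof.

**4.6.** *For a sound sheet $\sigma$ there is a list of sheets $V(b)$, $b\in\mathbb Z_n$, such that $V(a)=\sigma$ and every flag $(v(x),p)$ belongs to $V(x_p)$.*

We call this list the *view* of $\sigma$.

Fix $b\ne a$. Let $L(p,q)$ be the set of flags $(v(x),p)$ with $x_p=b$ and $x_q=a$. It is connected by strands of $r$-edges. At $x_r=a$ it meets $L(p,r)$. At $x_r=b$ it is tied to $L(r,q)$. These two moves connect all six ordered pairs, so the six sets lie in one sheet, which we take as $V(b)$.

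**4.7.** *If a member $V(b)$ of the view of $\sigma$ is sound, then its word is $w$, its view is $V$, and its index is $b$.*

Use primes for the data of $V(b)$. By (4.5)(1), $v(a,b,0)=v'(x')$ for some $x'$ with $x'_1=a'$. Since $\ell_2=\mathbf0$ at this vertex, $x'_2=0$. Following $2$-edges gives
$$v(a,b,c)=v'(x'_0,a',c)\qquad\text{for every integer }c\ge0.$$
Reading $\ell_2$ along this path gives $w'=w$. Reading the flags of position $2$ gives $V'=V$. The place where $d_{12}=\mathbf0$ gives $a'=b$.

Hence the sound sheets of $G$ fall into disjoint *clusters*. A cluster consists of the sound members of one view, and each of them occurs in that view exactly once. Fixed and broken sheets may occur repeatedly, and in many views.

## 5. Alarms and flows

**5.0.** A *value* is an element of the disjoint union $Q\cup\mathbb Z_4\cup\{\star\}$. Values outside $Q$ are *wild*.

The *name* of a port consists of its symbol $p^\pm$ and the label of its vertex. An *alarm* is a set of one or two names which is not the set of names at the ends of any possible proper edge. A *signal* is either an alarm or a triple $(\varphi,\kappa,\lambda)\in\mathbb Z_3^3$. We call $\varphi$ the *flow*.

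A *colour* consists of a value and a signal for the first strand, together with a value and a signal for the second. This defines $D$.

**5.1.** The relation belonging to a label is defined by five conditions. The first two concern values only.

(R1) All strands attached to a node have the same value. This is the value of the node and of its flags.

(R2) Let $y_p,y_q$ be the values of two different flags. If both are in $Q$, then $(y_p,y_q)\in\rho(\ell_p,\ell_q,d_{pq})$. If both are in $\mathbb Z_4$, they do not differ by $2$.

The other three conditions apply only to nodes with wild values.

(R3) An alarm on a strand attached to the node contains the name of the port at which it is attached.

A node which has such an alarm is *alarmed*. For a flag of position $r$ in a node which is not alarmed, write $\kappa(p^\pm)$ and $\lambda(p^\pm)$ for the entries on its strand at port $p^\pm$.

(R4) If the node is not alarmed, each of its flags satisfies $\kappa(p^-)=\kappa(q^-)$, $\lambda(p^-)=\kappa(q^+)$, and $\lambda(q^-)=\kappa(p^+)$.

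Such a flag *objects* if $\lambda(p^+)\ne\lambda(q^+)$. A node is *helped* if its value is some $t\in\mathbb Z_4$ and another node at the same vertex has value $\star$ or $t-1$. The *excess* of a node is the sum of its flows at ports $p^+$ less the sum at ports $p^-$.

(R5) Unless the node is alarmed, is helped, or has a flag which objects, its excess is non-zero if it is a root and zero otherwise.

This completes the definition of $\Gamma$. By (R1), a factor gives one value to each sheet.

**5.2.** A *piece* of a sheet is a component formed by its nodes and its strands on proper edges.

*From $G$ alone one can compute in polynomial time a set of "blocked" sheets, all of them fixed, and a set of "needy" pieces, with the following property. Suppose the sheets are given values which agree with the fixed edges and satisfy* (R2). *These values extend to a factor if and only if no wild sheet is blocked and every needy piece of a wild sheet contains a helped node.*

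Signals on different sheets can be chosen independently, and no condition applies to them when the value is in $Q$. So consider one wild sheet.

*Alarms.* An alarm on a proper edge would have to contain the two distinct names at its ends, which is impossible. On each strand of an improper edge, put the alarm consisting of the names at its ends. Nothing is lost by doing so, because it satisfies (R3) and releases both end nodes from (R4) and (R5). The signals on fixed edges are given, and we call the sheet blocked if they violate (R3). The alarmed nodes are now determined.

*Objections.* The equations (R4) divide the entries $\kappa$ and $\lambda$ into classes of equal entries. An entry $\kappa$ is equated to at most one other $\kappa$, at the minus end of its strand, and to at most one $\lambda$, at the plus end. An entry $\lambda$ occurs in at most one equation. It also occurs in at most one of the comparisons which define objection. So a class has at most two entries of each kind, and it takes part in at most two comparisons.

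Fixed edges prescribe the entries of some classes. Call the sheet blocked if they do so inconsistently. Take the remaining classes in turn. Give each an element of $\mathbb Z_3$ different from those already given to the other classes with which it is compared. Every flag which objects under some admissible choice now objects.

*Flows.* Count the flow of an alarm as zero. The total excess of a piece is determined by its fixed strands. By adjusting the flows on a spanning tree, we can obtain any excesses with that total. Hence (R5) can be met on a piece if some node is exempt from it. If none is exempt, it can be met exactly when the total is a sum of non-zero elements of $\mathbb Z_3$, one for each root.

Call a piece needy if it has no alarmed node, it has no flag which objects, and its total is not such a sum. The statement follows.

**5.3.** *A broken sheet has no needy piece. A sound sheet is a single needy piece.*

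If a broken sheet has a strand on an improper edge, then by connectedness each of its pieces has an alarmed node.

Now consider a sheet all of whose strands lie on proper edges. It is a single piece, of total excess zero. The solutions of (R4) correspond to arbitrary functions $\kappa$ on its flags, where $\kappa(f)$ is the common entry at the minus ports of $f$. A flag $f$ objects exactly when
$$\kappa(S_qS_pf)\ne\kappa(S_pS_qf).$$
So an objection is possible exactly when the permutations fail to commute somewhere. Also, zero is a sum of $j$ non-zero elements of $\mathbb Z_3$ exactly when $j\ne1$. Thus the piece is needy exactly when the sheet is sound.

**5.4.** *Let $V$ be the view of a cluster with word $w$. In any factor:*

(1) *$V$ does not contain two values $t$ and $t+2$ from $\mathbb Z_4$;*

(2) *no sheet of the cluster has value $\star$, and if one has value $t\in\mathbb Z_4$, then $V$ contains the value $\star$ or $t-1$;*

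(3) *if all members of $V$ outside the cluster have values in $Q$, then all members do, and these values form a solution of $w$.*

Any two members $V(b)$ and $V(c)$ have flags at the vertex $v(a,b,c)$, so (R2) gives (1). By (5.2) and (5.3), a wild sound sheet has a helped node. With (4.6) this gives (2).

For (3), suppose that some sheet of the cluster is wild. No member of $V$ has value $\star$. So by (2) the cluster contains values $t$, $t-1$, and $t-2$, contrary to (1). All the values are therefore in $Q$. Condition (R2) at the vertices $v(a,b,c)$ says that they solve $w$.

## 6. The equivalence

**6.0.** *$\mathrm{WORD}(\rho)$ reduces to $\mathrm{EDGE}(\Gamma)$.*

Given $w$, construct the torus $G_w$ and choose any one signal. For each prescribed value $y_b$, take the $2$-edge leaving $(b,b,0)$. Both of its strands belong to the sheet of index $b$. Using two constants, prescribe for this edge the colour which has value $y_b$ and the chosen signal on both strands.

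A factor of the resulting graph is a factor of $G_w$ with these colours. The sheets of $G_w$ form one cluster, which fills its view. By (5.4)(3), their values solve $w$ and extend the prescription.

Conversely, given such a solution, put its values on the sheets and the chosen signal on every strand. Conditions (R1) and (R2) hold, and no node is wild.

**6.1.** For the opposite reduction, let $G$ be any $\Gamma$-graph. Find its sheets and clusters, and proceed as follows.

*Step 1.* Give each fixed sheet the value shown by its fixed edges. If these disagree, answer no. Give each broken sheet the value $\star$.

*Step 2.* For each cluster, consider the values which Step 1 has placed in its view.

(i) If all are in $Q$, call on $\mathrm{WORD}(\rho)$ to decide whether they extend to a solution of the cluster's word. If not, answer no. Otherwise find an extension, by prescribing one more value at a time, and give its values to the sheets of the cluster.

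(ii) If some are wild, let $T$ be the set of those in $\mathbb Z_4$. If $T$ is empty, give every sheet of the cluster the value $0\in\mathbb Z_4$. If $T=\{t\}$ or $T=\{t,t+1\}$, give every sheet of the cluster the value $t+1$. Otherwise answer no.

*Step 3.* Answer yes if the values satisfy (R2) and the criterion of (5.2). Otherwise answer no.

By (4.7), each sound sheet receives just one value. The procedure takes polynomial time apart from its calls. By (5.2), an answer of yes is correct.

**6.2.** *If $G$ has a factor $F$, the procedure answers yes.*

Step 1 gives each fixed sheet its value in $F$. In case (i) of Step 2, the members of the view outside the cluster are fixed, with values in $Q$. So the required extension exists by (5.4)(3). In case (ii), $T$ has one of the listed forms by (5.4)(1). Thus Step 3 is reached.

We check (R2) for two flags at a vertex. If both belong to fixed sheets, it holds because it holds in $F$. If one belongs to a broken sheet, it is vacuous. Otherwise one belongs to a sound sheet and the other to a member of its view. In case (i), the condition follows from (4.5)(3) and (4.6), since the values solve the word. In case (ii), the chosen value differs by $2$ from no member of $T$.

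We next check the criterion of (5.2). Blocked sheets are fixed, and they are not wild in $F$, so they are not wild now. Broken sheets have no needy pieces. A sound sheet which is given a value $t'\in\mathbb Z_4$ has in its view a member $V(c)$ of value $\star$ or $t'-1$. Its node at $v(a,c,c)$ is therefore helped.

There remains a needy piece $K$ of a fixed wild sheet $\tau$. In $F$, some node of $K$ is helped. So $\tau$ has a value $t\in\mathbb Z_4$, and at some vertex a flag of $K$, of position $p$, stands beside a flag of position $q$ whose sheet $\sigma$ has value $\star$ or $t-1$ in $F$. If $\sigma$ is fixed or broken, the same node is helped under the new values.

Suppose that $\sigma$ is sound. By (5.4)(2), its value in $F$ is $t-1$, and its view has a member whose value in $F$ is $\star$ or $t-2$. The view also contains $\tau$, so (5.4)(1) excludes $t-2$. Thus some $V(c)$ has value $\star$ in $F$. This sheet is not sound, so Step 1 also gives it the value $\star$.

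The vertex under consideration is $v(x)$ for some $x$ with $x_q=a$. Follow $r$-edges from it until $x_r=c$. These edges are proper, so the flag of position $p$ stays in $K$. At the vertex reached, the flag of position $r$ belongs to $V(c)$. Hence $K$ contains a helped node, and Step 3 answers yes.

So $\mathrm{EDGE}(\Gamma)$ is equivalent to $\mathrm{WORD}(\rho)$. The set $\Gamma$ was constructed explicitly from $\rho$. With (3.0) and (3.2), this proves the theorem.

**6.3.** *Proof of* (a). Ladner's construction (**12**) gives the following. If a decidable problem $B$ has no good algorithm, there is a set $A$ of integers, with membership of $n$ decidable in time polynomial in $n$, such that the restriction $B_A$ of $B$ to inputs with length in $A$ has no good algorithm and $B$ does not reduce to $B_A$.

Let $B$ be the NP-complete problem of extending a partial vertex 3-colouring of a graph. Encode it so that the length of an input depends only on the number of vertices. Let $\Phi$ send a graph to its 3-colouring system when this length is in $A$, and to the trivial system otherwise. Then $\mathrm{COMP}(\Phi)$ is equivalent to $B_A$, and the theorem applies.

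**6.4.** Statement (b) is a case of the following.

*Let $f$ be a function on strings, with polynomially bounded output length, such that the equation $u=f(s)$ can be tested in polynomial time. Then computing $f$ is equivalent to some $\mathrm{EDGE}(\Gamma)$ with constants, and this problem is in $\mathrm{NP}\cap\mathrm{coNP}$.*

From $s$ construct a Boolean circuit which accepts only one input, a fixed padded encoding of $f(s)$. Form a system with a variable for each input bit and a variable for each gate. The value of a gate lists its input and output bits. Binary relations express that the gates are correct and consistent, and that the circuit accepts.

This system has exactly one solution. Knowing $f(s)$, we can compute that solution and so answer every completion question. Conversely, completion questions reveal the bits of $f(s)$. The theorem now supplies $\Gamma$. Either answer to $\mathrm{EDGE}(\Gamma)$ is certified by listing the values of $f$ which the reduction calls for, since each can be checked.

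For (b), let $f$ give the sorted list of prime factors of an integer. This can be checked in polynomial time by (**1**). Thus a good algorithm for all well-characterized factor problems with constants would give a good algorithm for factoring.

**6.5.** *Proof of* (c). Given a Turing machine, let $\Phi(s)$ be the 3-colouring system of the graph $s$ if the machine has not halted on blank tape within $|s|$ steps. Otherwise let $\Phi(s)$ be trivial. Compute $\Gamma$ by the theorem.

If the machine halts, only finitely many systems are non-trivial, and $\mathrm{EDGE}(\Gamma)$ has a good algorithm. If it does not halt, $\mathrm{EDGE}(\Gamma)$ is NP-complete. An algorithm distinguishing these cases would solve the halting problem.

**6.6.** *Proof of* (d). Let $\Phi(s)$ be the 3-colouring system of a graph if $s$ is a padded encoding of that graph and it has at most $\log^j|s|$ vertices. Exhaustive search and (6.1) give the upper bound.

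A graph with $h$ vertices can be padded to length $2^{O(h^{1/j})}$. So an algorithm with time $2^{o(\log^jN)}$ would decide 3-colourability in time $2^{o(h)}$. By (**10**), this contradicts the exponential time hypothesis.

## 7. Refinement of the theorem

**7.0.** *In the theorem, $\Gamma$ may be taken to consist of the constants and one other relation.*

Each relation of (5.1) is non-empty, since we may give every strand the value $\star$ and the alarm consisting of its own port's name. Let $R$ be the Cartesian product of these relations. A vertex carrying $R$ amounts to several independent labelled vertices. Conversely, any one of the relations is obtained from $R$ by fixing the remaining coordinates with constants.

**7.1.** For $k\ge3$, let $\mathrm{CSP}_k(\Gamma)$ be the problem in which edges are replaced by variables, each occupying at most $k$ ports. For two colours with constants, this problem is in P or is NP-complete, by (**6**) and (**14**). Larger colour sets behave differently.

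*For every fixed $k\ge3$, the theorem and its consequences* (a)–(d) *hold with $\mathrm{CSP}_k$ in place of $\mathrm{EDGE}$.*

A variable is prescribed by separating its occurrences and joining each to a constant. So (3.0) holds as before. We may also assume that every variable which meets a constant has been separated in this way.

Replace each port $p^+$ by $k-1$ numbered *sockets*, and regard $p^-$ as a single socket. The name of a socket includes its number. A variable is *proper* if it occupies exactly the $k$ sockets of two ports which satisfy (4.1). An alarm is now a non-empty set of at most $k$ names which is not the set of names of any possible proper variable.

Each strand carries, besides its value and signal, a *tag* from $\{1,\dots,k^2\}$. Conditions (R1) and (R3) apply at all sockets, while (R4) and (R5) read the first socket of each port. A wild node is also counted as alarmed if its strands at two sockets of one port have different tags.

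Proper variables behave exactly as proper edges did. Thus only the treatment of improper variables in (5.2) and (5.3) needs attention.

If the names on an improper variable form an alarm, use that alarm. Otherwise they are the $k$ distinct names of a possible proper variable, and no alarm is permitted. A variable shares a port with at most $k(k-2)$ others. So the strands of the variables which are not fixed can be given tags, in turn, different from those of all such neighbours. Every node which can be alarmed is then alarmed.

An improper variable which received no alarm occupies one minus socket and $k-1$ plus sockets, the latter not all in one port. Each of these plus ports also meets another variable, so the nodes on the plus side are alarmed. In forming pieces, treat each strand of this variable as a proper strand joining its minus node to one of those alarmed nodes.

The arguments for objections and flows now apply unchanged. In a broken sheet with an improper variable, every piece again contains an alarmed node. So (5.2) and (5.3) hold, and with them (5.4) and Section 6.

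**7.2.** Two questions remain. We do not know the least number of colours for which (a) holds. Also, the construction depends on the fact that a constant fixes the whole colour of an edge. Arbitrary lists of permitted colours could forbid the wild values while leaving a sheet free. Our argument therefore does not exclude a dichotomy when such lists are allowed on the edges.

## References

1. M. Agrawal, N. Kayal, and N. Saxena, *PRIMES is in P*, Ann. of Math. 160 (2004), 781–793.
2. A. Balliu, J. Hirvonen, J. H. Korhonen, T. Lempiäinen, D. Olivetti, and J. Suomela, *New classes of distributed time complexity*, Proc. STOC (2018).
3. A. Barsukov and F. R. Madelaine, *On guarded extensions of MMSNP*, arXiv:2305.04234.
4. A. A. Bulatov, *A dichotomy theorem for nonuniform CSPs*, Proc. FOCS (2017).
5. G. Cornuéjols, *General factors of graphs*, J. Combin. Theory Ser. B 45 (1988), 185–198.
6. V. Dalmau and D. K. Ford, *Generalized satisfiability with limited occurrences per variable: a study through delta-matroid parity*, Proc. MFCS (2003).
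7. J. Edmonds, *Paths, trees, and flowers*, Canad. J. Math. 17 (1965), 449–467.
8. T. Feder, *Fanout limitations on constraint systems*, Theoret. Comput. Sci. 255 (2001), 281–293.
9. T. Feder and M. Y. Vardi, *The computational structure of monotone monadic SNP and constraint satisfaction*, SIAM J. Comput. 28 (1998), 57–104.
10. R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001), 512–530.
11. A. Kazda, V. Kolmogorov, and M. Rolínek, *Even delta-matroids and the complexity of planar Boolean CSPs*, arXiv:1602.03124.
12. R. E. Ladner, *On the structure of polynomial time reducibility*, J. ACM 22 (1975), 155–171.
13. C. Liu, B. Meng, and J. Wang, *A full complexity dichotomy for complex-valued Boolean Holant problems*, arXiv:2610.00081.
14. T. J. Schaefer, *The complexity of satisfiability problems*, Proc. STOC (1978).
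15. D. Zhuk, *A proof of the CSP dichotomy conjecture*, J. ACM 67 (2020), article 30.
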